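# A short proof of the self-duality of the proximal average for saddle functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goebel showed that the proximal average of finitely many proper and closed saddle functions on $\mathbb R^m\times\mathbb R^n$ is well-defined, and that it is self-dual with respect to partial and saddle conjugacy. A short proof is given, under the same assumptions. It applies Fenchel duality once, to convex functions, and then uses the inequality $2|a\cdot b|\le |a|^2+|b|^2$. No minimax theorem and no existence theorem for extremal convolutions is needed.

## 1 Introduction

The proximal average is a way of averaging proper, lower semicontinuous, and convex functions that commutes with convex conjugacy. It originates in [2], and its basic theory is in [1]. For generalizations, see [3] and [5]; for the prox-bounded case, see [4].

Goebel [6] extended the operation to proper and closed saddle functions. He proved that it yields a single equivalence class, whose convex and concave parents are the proximal averages of the parents of the given functions. His proof, the only one known to us, computes the least and the greatest elements of the class exactly. Besides the self-duality of the convex proximal average, it uses McLinden's theorems on extremal convolution [7], a minimax theorem, a Fenchel duality calculation, and a constraint qualification verified through horizon functions.

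This paper shows that the exact computation can be skipped. As in [6], the averaged parents are conjugate to each other and so determine an equivalence class, which is an order interval. Membership in this interval takes only two inequalities, and both follow by completing a square. The same inequalities show that the extremal convolution is well-defined. The convex self-duality is reproved as well, so the argument rests only on Fenchel duality and on textbook facts about conjugates and closures [8].

## 2 Background

Throughout, $\overline{\mathbb R}=[-\infty,\infty]$, $\inf\emptyset=\infty$, $\sup\emptyset=-\infty$, and $j=\frac12|\cdot|^2$. Sums run over $i=1,\dots,r$, and $\lambda_1,\dots,\lambda_r>0$ satisfy $\sum\lambda_i=1$.

### 2.1 Proximal average for convex functions

The conjugate of $f$ is $f^*(w)=\sup_z\{w\cdot z-f(z)\}$. If $f$ is proper, lower semicontinuous (lsc), and convex, then so is $f^*$, and $f^{**}=f$. Fenchel's duality theorem [8, Theorem 31.1] gives, for a proper convex $\phi$ and a finite convex $\psi$ on a Euclidean space $E$,

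$$-\inf_{e\in E}\{\phi(e)+\psi(e)\}=\inf_{e\in E}\{\phi^*(e)+\psi^*(-e)\}. \tag{1}$$

Write $(\alpha\star f)(z)=\alpha f(z/\alpha)$ for $\alpha>0$, and $\#$ for inf-convolution. Let $k(z)=\frac12 z\cdot Mz$ with $M$ symmetric and positive definite, so that $k^*(w)=\frac12w\cdot M^{-1}w$. The *proximal average* of $\mathbf f=(f_1,\dots,f_r)$, where $f_i:\mathbb R^d\to\overline{\mathbb R}$ are proper, lsc, and convex, is

$$\mathcal P_k(\lambda,\mathbf f)=\big(\lambda_1\star(f_1+k)\big)\,\#\cdots\#\,\big(\lambda_r\star(f_r+k)\big)-k .$$

It is convenient to work with deviations from the mean. Let

$$N_d=\Big\{u\in(\mathbb R^d)^r\ \Big|\ \sum\lambda_iu_i=0\Big\}.$$

The decompositions $z=\sum z_i$ are exactly those with $z_i=\lambda_i(z+u_i)$ and $u\in N_d$. Every quadratic form $k$, definite or not, satisfies

$$\sum\lambda_ik(z+u_i)=k(z)+\sum\lambda_ik(u_i)\qquad\text{for }u\in N_d. \tag{2}$$

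Hence

$$\mathcal P_k(\lambda,\mathbf f)(z)=\inf_{u\in N_d}\sum\lambda_i\big[f_i(z+u_i)+k(u_i)\big]. \tag{3}$$

Up to a linear change of variables, the next result is [1, Theorem 5.1 and Corollary 5.2]; see also [6, Lemma 3.8]. The ingredients of the proof are known too. Formulas like (3) appear in [1] and [3], and the weighted product space is used in [5].

**Theorem 2.1** *For $\mathbf f$ and $k$ as above, and $\mathbf f^*=(f_1^*,\dots,f_r^*)$, the functions $\mathcal P_k(\lambda,\mathbf f)$ and $\mathcal P_{k^*}(\lambda,\mathbf f^*)$ are proper, lsc, convex, and conjugate to each other.*

**Proof.** Give $E=(\mathbb R^d)^r$ the inner product $\sum\lambda_ia_i\cdot b_i$. Each element of $E$ is uniquely of the form $(z+u_i)_i$ with $z\in\mathbb R^d$ and $u\in N_d$. In these coordinates, the inner product of $(z,u)$ and $(w,v)$ is $z\cdot w+\sum\lambda_iu_i\cdot v_i$. Fix $w$ and let

$$\phi(z,u)=\sum\lambda_if_i(z+u_i),\qquad \psi(z,u)=\sum\lambda_ik(u_i)-w\cdot z .$$

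By separability, $\phi^*(w',v)=\sum\lambda_if_i^*(w'+v_i)$. The value $\psi^*(-w',-v)$ is $\infty$ if $w'\ne w$. If $w'=w$ it is $\sum\lambda_ik^*(v_i)$, because the unconstrained maximizer $u_i=-M^{-1}v_i$ lies in $N_d$. In view of (3), equation (1) now reads

$$\mathcal P_k(\lambda,\mathbf f)^*(w)=\mathcal P_{k^*}(\lambda,\mathbf f^*)(w).$$

Applying this to $k^*$ and $\mathbf f^*$ gives the reverse conjugacy, so both averages are lsc and convex. By (3), neither is identically $\infty$. Being conjugate to each other, neither takes the value $-\infty$. $\square$

### 2.2 Saddle functions

A *saddle function* $h:\mathbb R^m\times\mathbb R^n\to\overline{\mathbb R}$ is convex in its first argument and concave in its second. Its *convex parent* and *concave parent* are

$$f(x,q)=\sup_y\{h(x,y)+q\cdot y\},\qquad g(p,y)=\inf_x\{h(x,y)-p\cdot x\}.$$

It is *proper and closed* if $f$ and $-g$ are proper convex functions conjugate to each other. The *equivalence class* $[h]$ then consists of the saddle functions with these parents. All its members have the same *domain* $\operatorname{dom}h=C\times D$, where $C=\{x\mid h(x,\cdot)<\infty\}$ and $D=\{y\mid h(\cdot,y)>-\infty\}$ are convex sets. For this and the two standard facts below, see [8, Section 34], in particular Theorem 34.2.

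**(A) Classes are order intervals.** *Let $f$ be proper, lsc, and convex, and let $g=-f^*$. The saddle functions with parents $f$ and $g$ are exactly those between*

$$\underline h(x,y)=\sup_p\{g(p,y)+p\cdot x\}\quad\text{and}\quad \overline h(x,y)=\inf_q\{f(x,q)-q\cdot y\}, \tag{4}$$

*and $\underline h$, $\overline h$ are the least and the greatest elements of this class.*

Indeed, (4) defines saddle functions, and $\underline h\le\overline h$ by the Fenchel–Young inequality. Any $h$ with parents $f$ and $g$ lies between them by the definition of parents. Conversely, if $\underline h\le h\le\overline h$, then the convex parent of $h$ lies between $(-g)^*=f$ and $f$, and the concave parent lies between $g$ and $-f^*=g$.

**(B) Scaling and adding a quadratic.** *Let $h$ be proper and closed, let $\alpha,a,b>0$, and let $Q(x,y)=aj(x)-bj(y)$. Then $\alpha\star(h+Q)$ is proper and closed, with domain $\alpha\operatorname{dom}h$. The least and the greatest elements of its class are $\alpha\star(\underline h+Q)$ and $\alpha\star(\overline h+Q)$.*

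To see this, let $\operatorname{cl}_x$ and $\operatorname{cl}_y$ be the convex closure in $x$ and the concave closure in $y$. A saddle function $h$ is proper and closed exactly when $\operatorname{dom}h\neq\emptyset$, $\operatorname{cl}_x\operatorname{cl}_yh=\operatorname{cl}_xh$, and $\operatorname{cl}_y\operatorname{cl}_xh=\operatorname{cl}_yh$. In that case $\underline h=\operatorname{cl}_xh$ and $\overline h=\operatorname{cl}_yh$ [8, Section 34]. Both closures commute with $\alpha\star$ and with the addition of the finite continuous function $Q$, which gives (B).

If $[h]$ has convex parent $f$, its *conjugate class* $[h^*]$ is the class of

$$(p,q)\mapsto\inf_y\sup_x\{p\cdot x+q\cdot y-h(x,y)\}=\inf_y\{f^*(p,-y)-q\cdot y\}.$$

By (A), the convex parent of $[h^*]$ is $f^*\circ R$, where $R(p,y)=(p,-y)$.

Finally, consider classes $[h_1],\dots,[h_r]$ of proper and closed saddle functions with domains $C_i\times D_i$. For any choice of representatives $h_i$, form the following functions of $(x,y)$:

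$$\sup_{\sum y_i=y,\ y_i\in D_i}\ \inf_{\sum x_i=x}\ \sum h_i(x_i,y_i),\qquad \inf_{\sum x_i=x,\ x_i\in C_i}\ \sup_{\sum y_i=y}\ \sum h_i(x_i,y_i). \tag{5}$$

The restrictions to $D_i$ and $C_i$ rule out $\infty-\infty$. Both are saddle functions, since pointwise suprema and inf-projections preserve convexity, while pointwise infima and sup-projections preserve concavity. If all functions (5) lie in one equivalence class, the *extremal convolution* [7] is *well-defined*, and $[h_1\#\cdots\#h_r]$ denotes that class.

## 3 Proximal average for saddle functions

In this section, $\mathbf h=([h_1],\dots,[h_r])$ consists of classes of proper and closed saddle functions on $\mathbb R^m\times\mathbb R^n$, with parents $f_i$, $g_i$ and domains $C_i\times D_i$. Fix $\mu,\eta>0$ and consider the quadratic forms

$$Q(x,y)=\tfrac1\mu j(x)-\tfrac1\eta j(y),\qquad K(x,q)=\tfrac1\mu j(x)+\eta j(q),\qquad K^*(p,y)=\mu j(p)+\tfrac1\eta j(y).$$

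### 3.1 Definition and main results

Following [6], consider the saddle functions of the form

$$h-Q,\qquad h\in\Big[\big(\lambda_1\star(h_1+Q)\big)\,\#\cdots\#\,\big(\lambda_r\star(h_r+Q)\big)\Big]. \tag{6}$$

If they all lie in one equivalence class, the *proximal average* of $\mathbf h$ is *well-defined*, and $[\mathcal P^{\cup\cap}_{\mu,\eta}(\lambda,\mathbf h)]$ denotes that class. The proximal averages of the parents are

$$F=\mathcal P_K(\lambda,\mathbf f),\qquad G=-\mathcal P_{K^*}(\lambda,-\mathbf g).$$

In [6] these are written $\mathcal P^{\cup\cup}_{\mu,\eta^{-1}}(\lambda,\mathbf f)$ and $\mathcal P^{\cap\cap}_{\mu^{-1},\eta}(\lambda,\mathbf g)$. The following statements comprise Lemma 3.1, Theorems 3.2 and 3.3, and Corollary 3.4 of [6].

**Theorem 3.1** *The extremal convolution in (6) and the proximal average $[\mathcal P^{\cup\cap}_{\mu,\eta}(\lambda,\mathbf h)]$ are well-defined classes of proper and closed saddle functions.*

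**Theorem 3.2** *The class $[\mathcal P^{\cup\cap}_{\mu,\eta}(\lambda,\mathbf h)]$ has convex parent $F$ and concave parent $G$.*

The two theorems are proved together in Section 3.3. As in [6], they imply self-duality under saddle conjugacy.

**Corollary 3.3** *With $\mathbf h^*=([h_1^*],\dots,[h_r^*])$, the class conjugate to $[\mathcal P^{\cup\cap}_{\mu,\eta}(\lambda,\mathbf h)]$ is $[\mathcal P^{\cup\cap}_{\mu^{-1},\eta^{-1}}(\lambda,\mathbf h^*)]$.*

**Proof.** By Theorem 3.2, the conjugate class has convex parent $F^*\circ R$. Since $K^*\circ R=K^*$, Theorem 2.1 and (3) give

$$F^*\circ R=\mathcal P_{K^*}\big(\lambda,(f_1^*\circ R,\dots,f_r^*\circ R)\big).$$

Here $f_i^*\circ R$ is the convex parent of $[h_i^*]$, and $K^*$ is the form $K$ for the parameters $\mu^{-1},\eta^{-1}$. By Theorem 3.2, the right side is the convex parent of $[\mathcal P^{\cup\cap}_{\mu^{-1},\eta^{-1}}(\lambda,\mathbf h^*)]$. $\square$

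### 3.2 A key inequality

Let $\ell_i$ be arbitrary functions with $\underline h_i\le\ell_i\le\overline h_i$. Given $(x,y)$, put

$$U=\{u\in N_m\mid x+u_i\in C_i\text{ for all }i\},\qquad V=\{v\in N_n\mid y+v_i\in D_i\text{ for all }i\},$$

$$L(u,v)=\sum\lambda_i\big[\ell_i(x+u_i,y+v_i)+Q(u_i,v_i)\big].$$

No term of $L$ equals $\infty$ when $u\in U$, and none equals $-\infty$ when $v\in V$. We may therefore define

$$H^-(x,y)=\sup_{v\in V}\inf_{u\in N_m}L(u,v),\qquad H^+(x,y)=\inf_{u\in U}\sup_{v\in N_n}L(u,v).$$

**Proposition 3.4** *For all $x,p\in\mathbb R^m$ and $y,q\in\mathbb R^n$,*

$$G(p,y)+p\cdot x\ \le\ H^-(x,y)\ \le\ H^+(x,y)\ \le\ F(x,q)-q\cdot y .$$

**Proof.** The middle inequality holds because $H^-\le\sup_V\inf_UL\le\inf_U\sup_VL\le H^+$.

For the right inequality, (3) gives

$$F(x,q)=\inf_{u\in N_m,\ s\in N_n}\sum\lambda_i\big[f_i(x+u_i,q+s_i)+K(u_i,s_i)\big]. \tag{7}$$

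We may assume $F(x,q)<\infty$. Take any $(u,s)$ for which the sum is finite. For all $v_i\in\mathbb R^n$,

$$\begin{aligned}
\ell_i(x+u_i,y+v_i)&\le f_i(x+u_i,q+s_i)-(q+s_i)\cdot(y+v_i),\\
Q(u_i,v_i)&\le K(u_i,s_i)+s_i\cdot v_i .
\end{aligned}$$

The first line holds for $\overline h_i$ by (4), hence for $\ell_i$; for $\overline h_i$ it also shows that $u\in U$. The second line is $|\eta s_i+v_i|^2\ge0$.

Now let $v\in N_n$, add the two lines, and sum with weights $\lambda_i$. The products $s_i\cdot v_i$ cancel, and $\sum\lambda_is_i=\sum\lambda_iv_i=0$. What remains is

$$L(u,v)\le\sum\lambda_i\big[f_i(x+u_i,q+s_i)+K(u_i,s_i)\big]-q\cdot y .$$

Since $u\in U$ and the right side does not depend on $v$, it bounds $H^+(x,y)$ from above. Taking the infimum over $(u,s)$ proves the right inequality.

The left inequality is symmetric. By (3),

$$G(p,y)=\sup_{t\in N_m,\ v\in N_n}\sum\lambda_i\big[g_i(p+t_i,y+v_i)-K^*(t_i,v_i)\big].$$

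Take any $(t,v)$ for which the sum is finite. From (4) and $|\mu t_i+u_i|^2\ge0$ we get $v\in V$ and, for all $u_i\in\mathbb R^m$,

$$\begin{aligned}
\ell_i(x+u_i,y+v_i)&\ge g_i(p+t_i,y+v_i)+(p+t_i)\cdot(x+u_i),\\
Q(u_i,v_i)&\ge-K^*(t_i,v_i)-t_i\cdot u_i .
\end{aligned}$$

Summing as before gives, for every $u\in N_m$,

$$L(u,v)\ge\sum\lambda_i\big[g_i(p+t_i,y+v_i)-K^*(t_i,v_i)\big]+p\cdot x .$$

Take the infimum over $u$ and then the supremum over $(t,v)$. $\square$

### 3.3 Proof of Theorems 3.1 and 3.2

Since $-g_i=f_i^*$, Theorem 2.1 shows that $F$ is proper, lsc, and convex, and that $G=-F^*$. By (A), $F$ and $G$ are the parents of a class of proper and closed saddle functions, whose least and greatest elements are

$$\underline H(x,y)=\sup_p\{G(p,y)+p\cdot x\},\qquad \overline H(x,y)=\inf_q\{F(x,q)-q\cdot y\}.$$

By (B), every member of $[\lambda_i\star(h_i+Q)]$ has domain $\lambda_iC_i\times\lambda_iD_i$ and can be written as $\lambda_i\star(\ell_i+Q)$ with $\underline h_i\le\ell_i\le\overline h_i$. Form the two saddle functions (5) from any such members, and substitute $x_i=\lambda_i(x+u_i)$ and $y_i=\lambda_i(y+v_i)$. By (2), the sum in (5) becomes $L(u,v)+Q(x,y)$, so the two functions are $H^-+Q$ and $H^++Q$. Proposition 3.4 gives

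$$\underline H+Q\ \le\ H^-+Q\ \le\ H^++Q\ \le\ \overline H+Q .$$

By (A) and (B), the saddle functions between the two ends of this chain form the class $[\overline H+Q]$, which does not depend on the members chosen. So the extremal convolution in (6) is well-defined and equals $[\overline H+Q]$.

If $h$ belongs to this class, then $\underline H\le h-Q\le\overline H$. Conversely, every $H\in[\overline H]$ equals $h-Q$ for $h=H+Q\in[\overline H+Q]$. Thus the saddle functions of the form (6) are exactly the members of $[\overline H]$, the class with parents $F$ and $G$. $\square$

**Remark 3.5** The exact formula of [6, Proposition 3.5], namely $H^+=\overline H$ when $\ell_i=\overline h_i$, was not needed above, but it too has a short proof. For $u\in U$, the functions $\varphi_i=f_i(x+u_i,\cdot)$ are proper, lsc, and convex, and $\overline h_i(x+u_i,\cdot)=-\varphi_i^*$. Formula (3) and Theorem 2.1 with $k=\eta j$ give

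$$\sup_{v\in N_n}L(u,v)-\tfrac1\mu\sum\lambda_ij(u_i)=-\mathcal P_{j/\eta}(\lambda,\boldsymbol\varphi^*)(y)=\inf_q\big\{\mathcal P_{\eta j}(\lambda,\boldsymbol\varphi)(q)-q\cdot y\big\}.$$

Move the sum to the right side and take the infimum over $u\in U$. Only such $u$ contribute to (7), so the result is $H^+(x,y)=\overline H(x,y)$.
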